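# Phantom splits in time series segmentation by maximal *p* value

Claude

*Autonomous unpublished manuscript*

**Abstract** Lijffijt, Papapetrou and Puolamäki proposed to segment a time series by maximizing a permutation *p* value of the sum of squared successive differences. We ask whether the resulting splits fall where the series changes. We consider long series made of $K+1$ independent i.i.d. pieces of fixed relative lengths, with finite variances that are not all zero and with different means on adjacent pieces. We determine the exponential decay rate of the exact *p* value, which is the value of an entropic transport problem. When fewer than $K$ splits are allowed, the maximizer can put a split deep inside a piece, which least squares does not do. However, in the limit it never has more than one such *phantom* split. The greedy algorithm can make $K-1$ phantom splits. It needs at most $2K-1$ splits to remove the exponential decay of the *p* value, where $K$ would suffice. For every $K\ge2$, one increasing step function with standard Gaussian noise attains all of these bounds.

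**Keywords** Time series segmentation · Permutation testing · Greedy algorithms · Entropic optimal transport

## 1 Introduction

A set of patterns can be judged by how unsurprising it makes the data. Lijffijt et al. (2014) turned this into an optimization problem: impose $k$ constraints on a null model so that the *p* value of the data is as large as possible. For a time series, the constraints are splits, the null model shuffles the values between consecutive splits, and the test statistic measures smoothness. Their Theorem 6 states that, for long series whose segments have equal variance, this problem is equivalent to least squares segmentation.

Least squares has a useful property. Even when it is given too few splits, it places all of them at true change points in the limit. This is what makes it safe to add splits one at a time. We ask whether the most informative splits have the same property, and how badly it can fail.

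Consider the signal in Table 1, observed with standard Gaussian noise, and allow one split. For a long series of length $n$, the *p* value is roughly $\exp(-an\varepsilon^2L)$. As $\varepsilon\to0$, the coefficient $a$ tends to $1$ for a split at the first change point and to $2/3$ for a split at the second. For a split three quarters of the way through the middle piece it tends to $5/8$. The most informative split is therefore at a place where nothing happens.

**Table 1** A signal whose most informative split is not a change point. Here $\varepsilon$ is small and $L=\log(1/\varepsilon)$

| Piece | First | Middle | Last |
|---|---|---|---|
| Relative length | $1-\varepsilon-\varepsilon^2$ | $\varepsilon^2$ | $\varepsilon$ |
| Mean | $0$ | $(4L/(3\varepsilon^2))^{1/4}$ | $\varepsilon^{-2}$ |

The reason is that a shuffled series has two ways of being as smooth as the data. The middle values to the right of the split must stay together, at a cost roughly linear in their number. Those to the left may scatter if the noise happens to be arranged smoothly, at a cost quadratic in their number. The best split balances the two costs.

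For piecewise i.i.d. series with $K$ changes in the mean, in the limit of a long series and under the assumptions of Sect. 2.1, our results are the following:

- we find the exponential rate of the exact *p* value, uniformly over segmentations with a bounded number of splits (Theorem 1),
- we prove that an optimal segmentation with $k<K$ splits has at most one phantom split (Theorem 2),
- we prove that the greedy algorithm finds all change points within $2K-1$ steps (Theorem 3), and
- with Gaussian noise of constant variance, we show that least squares is recovered for weak signals (Theorem 4), and that the bounds of Theorems 2 and 3 are attained for every $K\ge2$ (Theorem 5).

## 2 Definitions and algorithms

### 2.1 Definitions

Fix $K\ge1$ *change points* $0<\tau_1<\dots<\tau_K<1$, and put $\tau_0=0$ and $\tau_{K+1}=1$. The intervals $(\tau_j,\tau_{j+1})$ are the *pieces*. Piece $j$ carries a law $P_j$ on $\mathbb R$ with finite variance. We assume that adjacent pieces have different means and that
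$$D=\sum_j(\tau_{j+1}-\tau_j)\operatorname{Var}P_j>0 .$$
In the series $\omega=\omega_1\dots\omega_n$, the positions $t$ with $\tau_j<t/n\le\tau_{j+1}$ hold the first terms of an i.i.d. sequence with law $P_j$. These $K+1$ sequences are independent. The model stays fixed as $n\to\infty$.

The test statistic of Lijffijt et al. (2014, Sect. 4.2) is $-V$, where
$$V(\omega)=\tfrac12\sum_{t=1}^{n-1}(\omega_{t+1}-\omega_t)^2 .$$
For a set of splits $I\subseteq\{1,\dots,n-1\}$, let $\omega^\sigma$ be obtained by permuting each segment uniformly and independently. The exact *p* value is
$$p_n(I)=\Pr\nolimits_\sigma\big(V(\omega^\sigma)\le V(\omega)\big).$$

In the limit, a *$k$-segmentation* is a list $S$ of $k$ splits in $[0,1]$. Note that $k$ counts splits rather than segments. Repetitions are allowed and empty segments are ignored. A segment $J$ of length $|J|$ has measure and law
$$m_J=\sum_j|J\cap(\tau_j,\tau_{j+1})|\,P_j,\qquad \mu_J=m_J/|J| .$$
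A segment is *pure* if it has no change point in its interior.

**Definition 1** A split is a *phantom* if it lies in the interior of a piece.

Least squares asymptotically minimizes
$$Q(S)=\sum_J|J|\operatorname{Var}\mu_J-D,$$
which is the squared error of the best fit to the noiseless signal. We have $Q(S)=0$ exactly when $S$ contains every change point.

Let $c(x,y)=(x-y)^2/2$. For a coupling $\pi$ of a law $\mu$ with itself, write $C(\pi)=\int c\,d\pi$ for its cost and $M(\pi)=\mathrm{KL}(\pi\,\|\,\mu\otimes\mu)$ for its mutual information. For $d>0$ define
$$r(S,d)=\inf\Big\{\sum_J|J|M(\pi_J):\ \sum_J|J|C(\pi_J)\le d\Big\},\qquad R(S)=r(S,D),\tag{1}$$
where $\pi_J$ ranges over the couplings of $\mu_J$ with itself. For $\beta\ge0$ let
$$\Phi_\beta(\mu)=\inf_\pi\{M(\pi)+\beta C(\pi)\},\qquad F(S,\beta)=\sum_J\Phi_\beta(m_J)-\beta D,$$
where $\Phi_\beta$ is extended to finite measures by $\Phi_\beta(a\mu)=a\Phi_\beta(\mu)$.

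### 2.2 Algorithms

EXHAUSTIVE returns a set of $k$ splits that maximizes $p_n$. GREEDY starts from the empty set and, $k$ times, adds the split that gives the largest $p_n$. Ties are broken arbitrarily. An algorithm *stops at level $\alpha$* at the first $k$ for which its *p* value is at least $\alpha$.

The greedy algorithm of Lijffijt et al. also compares its answer with the $k$ individually best splits and keeps the better set. This can only increase the *p* value, and we will check that it does not help in our example.

We call a $k$-segmentation *optimal* if it minimizes $R$. We call $s_1,s_2,\ldots$ a *greedy sequence* if each $s_j$ minimizes $s\mapsto R(s_1,\dots,s_{j-1},s)$. Theorem 1 justifies these names.

## 3 Theoretical results

We first establish the properties of $R$ (Sect. 3.1) and show that it is the exponent of the *p* value (Sect. 3.2). We then bound the number of phantoms in optimal segmentations (Sect. 3.3) and in greedy sequences (Sect. 3.4).

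### 3.1 Concavity

Part (b) of the next lemma is due to Feydy et al. (2019, Propositions 3 and 4) for compactly supported measures. We adapt their argument to finite second moments.

**Lemma 1** *Let $\beta>0$. Let $\mu$ be a law and let $m_1,m_2$ be nonzero finite measures, all with finite second moments.*

*(a) If the negative part of $f$ is $\mu$-integrable and the double integral below is finite, then*
$$\Phi_\beta(\mu)\ge2\int f\,d\mu-\log\iint e^{f(x)+f(y)-\beta c(x,y)}\,d\mu(x)\,d\mu(y).\tag{2}$$
*Equality holds for an integrable $f$, the* potential *of $\mu$, which satisfies*
$$\int e^{f(x)+f(y)-\beta c(x,y)}\,d\mu(y)=1\quad\text{for $\mu$-a.e. }x.\tag{3}$$

*(b) $\Phi_\beta(m_1+m_2)\ge\Phi_\beta(m_1)+\Phi_\beta(m_2)$, with equality only if $m_1$ and $m_2$ are proportional.*

*(c) If $a_i$ is the total mass of $m_i$, then $\Phi_\beta(m_1+m_2)\le\sum_i\big(\Phi_\beta(m_i)+a_i\log\frac{a_1+a_2}{a_i}\big)$.*

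*Proof* (a) Gibbs' inequality states that $M(\pi)\ge\int\psi\,d\pi-\log\int e^\psi\,d(\mu\otimes\mu)$ for $\pi$-integrable $\psi$. Taking $\psi=f(x)+f(y)-\beta c$ gives (2) for integrable $f$. The general case follows by truncating $f$ from above and using monotone convergence.

For equality we use the existence theorem of entropic transport (Nutz 2021, Sect. 4). If $c$ is $\mu\otimes\mu$-integrable, then the minimizing coupling is unique and has density $e^{f_1(x)+f_2(y)-\beta c(x,y)}$, where $f_1,f_2$ are integrable and unique up to an additive constant. By symmetry we may take $f_1=f_2$. Equation (3) is the marginal constraint.

(b) By homogeneity, let $m_i=t_i\mu_i$ with $t_1+t_2=1$, and let $\mu=m_1+m_2$. Let $f_i$ be the potential of $\mu_i$, and put
$$\rho_i=e^{f_i}\mu_i,\qquad\rho=t_1\rho_1+t_2\rho_2,\qquad f=\log(d\rho/d\mu).$$
The weights $w_i=t_i\,d\mu_i/d\mu$ sum to one, so $f\ge\sum_iw_if_i$ by concavity of the logarithm. Hence $2\int f\,d\mu\ge\sum_it_i\Phi_\beta(\mu_i)$.

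Let $g$ be the positive multiple of $e^{-\beta z^2}$ for which $(g*g)(z)=e^{-\beta z^2/2}$. The double integral in (2) equals $\|g*\rho\|_2^2$, and $\|g*\rho_i\|_2=1$ by (3). Thus $\|g*\rho\|_2\le1$, which proves the inequality.

Equality forces $g*\rho_1=g*\rho_2$ almost everywhere. Then the measures $e^{-\beta x^2}\rho_i$ have the same finite Laplace transform, so $\rho_1=\rho_2$. By (3), $\mu_i$ has density $\int e^{-\beta c(\cdot,y)}d\rho_i(y)$ with respect to $\rho_i$. Therefore $\mu_1=\mu_2$.

(c) In the same notation, $\mu\otimes\mu\ge\sum_it_i^2\,\mu_i\otimes\mu_i$. For couplings $\pi_i$ of $\mu_i$ with itself, the log-sum inequality gives $M(\sum_it_i\pi_i)\le\sum_it_i(M(\pi_i)-\log t_i)$. The cost is linear, and the claim follows. □

**Lemma 2** *Fix $k$. The function $F$ is continuous, and it is concave in $\beta$. We have*
$$R(S)=\max_{\beta\ge0}F(S,\beta),\tag{4}$$
*and the maximizers form a compact interval $\Lambda(S)$, bounded uniformly in $S$. The function $R$ is continuous and does not increase when a split is added. It vanishes exactly when $S$ contains every change point.*

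*Proof* For $\eta>0$, call a measurable $q:\mathbb R\to\mathbb R$ an *$\eta$-quantizer* if its range $A$ is finite and $\int(x-q(x))^2dP_j\le\eta^2$ for all $j$. Quantizers exist because the variances are finite. Draw $X$ from $\mu_J$, and let $X'$ be a conditionally independent copy given $q(X)$. This coupling has $M\le\log|A|$ and $C\le\eta^2$.

Thus $r(S,\cdot)$ is finite on $(0,\infty)$. It is also convex and nonincreasing, and hence continuous. Since $\inf_d\{r(S,d)+\beta d\}=\sum_J\Phi_\beta(m_J)$, a supporting line at $d=D$ gives (4). Taking $\eta^2=D/2$ gives $F(S,\beta)\le\log|A|-\beta D/2$, while $F(S,0)=0$. This bounds $\Lambda(S)$.

As an infimum of affine functions, $\Phi_\beta(m)$ is concave in $\beta$. It is nondecreasing, and the independent coupling gives $0\le\Phi_\beta(m)\le\beta\int x^2dm$. So it is Lipschitz in $\beta$. By Lemma 1(b,c), adding $uP_j$ to a measure $m$ of mass at most one changes $\Phi_\beta(m)$ by an amount that tends to zero with $u$, uniformly in $m$ and in bounded $\beta$. Hence $F$ and $R$ are continuous. Lemma 1(b) shows that adding a split cannot increase $F$.

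If all segments are pure, the independent couplings have total cost $D$, so $R(S)=0$. Otherwise, (2) with $f=0$ gives $F(S,\beta)\ge\beta Q(S)+o(\beta)$ as $\beta\downarrow0$, so $R(S)>0$. □

The last step, together with the independent coupling, shows that $Q(S)$ is the slope of $F(S,\cdot)$ at zero. Least squares uses this slope, whereas the *p* value uses the maximum.

### 3.2 The exponent of the *p* value

**Theorem 1** *Almost surely, for every fixed $k$,*
$$\max_{|I|=k}\Big|-\frac1n\log p_n(I)-R(I/n)\Big|\to0 .$$

*Proof* Fix a sequence of $\eta$-quantizers with $\eta\to0$. We work on the event of probability one on which $V(\omega)/n\to D$ and the strong law holds, in each piece and for each of these quantizers, for $(x-q(x))^2$ and for the indicators of $q(x)=a$. By compactness and Lemma 2, it suffices to show that $-\frac1n\log p_n(I_n)\to R(S)$ along every subsequence on which $I_n/n\to S$.

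*Quantized data.* Fix a quantizer $q$ with range $A$, and let $r_q$ be defined as in (1) from the images of the laws under $q$. We claim that for $d>0$,
$$-\frac1n\log\Pr\big(V(q(\omega^\sigma))\le nd\big)\to r_q(S,d).\tag{5}$$
The quantized values are bounded. Hence the terms of $V$ that cross a split, and the segments of length $o(n)$, contribute $o(n)$ for every permutation.

Consider any other segment, with $N$ entries of which $N_a$ equal $a$, and discard the letters that do not occur. Its $N!/\prod_aN_a!$ arrangements are equally likely. Read an arrangement cyclically, and let $N_{ab}$ count how often $a$ is followed by $b$. This table has row and column sums $N_a$. The number $W$ of arrangements with a given table satisfies
$$\frac{\prod_a(N_a-1)!}{\prod_{a,b}N_{ab}!}\le W\le|A|\,\frac{\prod_aN_a!}{\prod_{a,b}N_{ab}!},$$
where the lower bound requires the multigraph with $N_{ab}$ edges from $a$ to $b$ to be connected.

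The upper bound holds because an arrangement is determined by its first letter and the list of successors of each letter. The lower bound follows from the BEST theorem: a connected multigraph with in- and out-degrees $N_a$ has at least $\prod_a(N_a-1)!$ Euler circuits (van Aardenne-Ehrenfest and de Bruijn 1951). By Stirling's formula, a table therefore has probability at most
$$\exp\big(-N\,M((N_{ab}/N)_{a,b})+O(\log N)\big),$$
with equality for connected tables.

There are polynomially many tables, and the segments are permuted independently. Compactness and the continuity of $M$ on a finite alphabet give the upper bound on the probability in (5).

For the lower bound, take couplings $\pi_J$ of total cost less than $d$. We may take them symmetric, since symmetrizing preserves $C$ and does not increase $M$. In each segment, build a table as follows. Start with one cycle through all occurring letters. For $a\ne b$, add $\lfloor\kappa_NN\pi_J(a,b)\rfloor$ edges, where $\kappa_N\to1$ is chosen so that no row sum exceeds $N_a$. Fill up the diagonal. These tables are connected, have the required margins, and converge to $\pi_J$ after normalization. Continuity of $r_q(S,\cdot)$ now gives (5).

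*Removing the quantizer.* The function $\sqrt V$ is a seminorm, and $V(z)\le2\sum_tz_t^2$. Hence, for large $n$ and all $\sigma$,
$$\big|\sqrt{V(\omega^\sigma)/n}-\sqrt{V(q(\omega^\sigma))/n}\,\big|\le\tfrac32\eta .$$
For small $\eta$ and large $n$, $p_n(I_n)$ therefore lies between the probabilities in (5) for $d=(\sqrt D\pm2\eta)^2$.

Applying $q$ to a coupling does not increase $M$. Conversely, a coupling of the quantized law can be lifted, with the same $M$, by sampling independently within the two selected cells. By Minkowski's inequality, each operation changes the square root of the total cost by at most $\sqrt2\,\eta$. So all limit points of $-\frac1n\log p_n(I_n)$ lie between the two numbers $r(S,(\sqrt D\pm4\eta)^2)$. Let $\eta\to0$. □

Since $R$ is continuous, Theorem 1 has the following consequence. Almost surely, every limit point of the rescaled output of EXHAUSTIVE is an optimal segmentation, and every limit point of the first $k$ rescaled choices of GREEDY is a greedy sequence.

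### 3.3 At most one phantom

**Lemma 3** *Suppose that $R(S)>0$ and that moving the split $s\in S$ to another position in $[0,1]$ cannot decrease $R$. Then:*

*(a) $s$ differs from $0$, $1$ and the other splits, and its two adjacent segments have different laws;*

*(b) if $s$ is a phantom in a piece with law $P$, then neither adjacent segment has law $P$. In particular, neither is pure.*

*Proof* If $F(S',\beta)<F(S,\beta)$ for all $\beta>0$, then $R(S')<R(S)$. Indeed, take $\beta\in\Lambda(S')$. Either $\beta=0$ and $R(S')=0$, or $R(S')=F(S',\beta)<F(S,\beta)\le R(S)$.

(a) If the claim fails, deleting $s$ leaves $F$ unchanged. Since $R(S)>0$, some remaining segment is not pure. The mean is not constant on that segment, so it can be divided into two parts with different means. By Lemma 1(b), moving $s$ there strictly decreases $F$ for every $\beta>0$, a contradiction.

(b) Let the adjacent segments have measures $m_1$ and $m_2$, and suppose that $m_1$ is proportional to $P$. By (a), $m_2$ is not. Move $s$ a small distance $u$ into the second segment. For $\beta>0$,
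$$\Phi_\beta(m_1+uP)=\Phi_\beta(m_1)+\Phi_\beta(uP),\qquad\Phi_\beta(m_2-uP)<\Phi_\beta(m_2)-\Phi_\beta(uP).$$
So $F$ strictly decreases, again a contradiction. □

For fixed $\beta$, the function $F$ is concave in the positions of the phantoms, which pushes them towards change points. Maximizing over $\beta$ can destroy this concavity. The next proof shows that one scalar parameter cannot destroy it in two directions at once.

**Theorem 2** *If $k<K$, every optimal $k$-segmentation consists of distinct change points and at most one phantom. If $k\ge K$, it contains every change point.*

*Proof* The second statement follows from Lemma 2. Let $k<K$, so that $R$ is positive on all $k$-segmentations, and let $S$ be optimal. By Lemma 3(a), its splits are distinct and lie in $(0,1)$. Suppose that $s<s'$ are two phantoms.

Let $v=(v_1,v_2)$ range over a small circle centered at the origin. Let $S+v$ be obtained by moving $s$ to $s+v_1$ and $s'$ to $s'+v_2$. The segment measures are affine in $v$, so each measure of $S$ is the average of the corresponding measures of $S+v$ and $S-v$.

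For at least one segment, these two measures are not proportional. If $v_1\ne0$, take the segment $J$ to the left of $s$. Its two measures are $m_J\pm v_1P$, where $P$ is the law of the piece containing $s$, and $m_J$ is not proportional to $P$ by Lemma 3(b). If $v_1=0$, use the segment to the right of $s'$ in the same way. Lemma 1(b) gives
$$F(S,\beta)>\tfrac12F(S+v,\beta)+\tfrac12F(S-v,\beta)\qquad\text{for all }\beta>0.\tag{6}$$

Next we find $v$ for which $\Lambda(S+v)$ and $\Lambda(S-v)$ intersect. By Lemma 2, $\max\Lambda$ is upper semicontinuous and $\min\Lambda$ is lower semicontinuous. Hence
$$U=\{v:\max\Lambda(S+v)<\min\Lambda(S-v)\}$$
is open in the circle. The sets $U$ and $-U$ are disjoint, and they are either both empty or both nonempty. The circle is connected, so they do not cover it. For $v$ outside their union, the two intervals have a common point $\beta$.

This $\beta$ is positive, because $R(S+v)>0$. By (4) and (6),
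$$R(S)\ge F(S,\beta)>\tfrac12R(S+v)+\tfrac12R(S-v),$$
which contradicts the optimality of $S$. □

### 3.4 The greedy algorithm

**Theorem 3** *Every greedy sequence contains all change points among its first $2K-1$ terms, and it makes at most $K-1$ phantoms before it has found them all.*

*Consequently, there is $\delta_0>0$, depending on the model, with the following property. For each $0<\delta<\delta_0$, almost surely for large $n$, at level $e^{-\delta n}$ EXHAUSTIVE stops at $K$ splits and GREEDY stops at no more than $2K-1$ splits.*

*Proof* Consider a step before which $R>0$. If the step brings $R$ to zero, it adds a missing change point. Otherwise Lemma 3 applies to the new split. It is then either a missing change point or a phantom with no pure adjacent segment.

Such a phantom cannot lie in the first or the last piece. Nor can it lie in a piece that already contains a phantom. So at most $K-1$ of these steps add phantoms, and $K$ of them add change points.

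Let $\delta_0$ be the minimum of $R$ over $(K-1)$-segmentations. It is positive by Lemma 2, and the second statement follows from Theorem 1. □

## 4 Examples with Gaussian noise

Throughout this section the noise is standard Gaussian, so $D=1$. Each $m_J$ is the convolution of $N(0,1)$ with an atomic measure $\nu_J$, which gives each level of the signal the length that it occupies in $J$. Put
$$Q(J)=|J|\operatorname{Var}(\nu_J/|J|),\qquad H(J)=\sum_zz\log(|J|/z),$$
where $z$ runs over the masses of the atoms of $\nu_J$. Then $Q(S)=\sum_JQ(J)$.

Least squares makes no phantoms while a change point is missing. To see this, move a phantom within its piece. A direct calculation shows that $Q(S)$ is strictly concave in its position, unless both adjacent segments have the mean of that piece. In the exceptional case the split is redundant and can be used better elsewhere.

### 4.1 Bounds on the exponent

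**Lemma 4** *(a) Let $\mathcal J$ be a set of segments of $S$ with $w=\sum_{J\in\mathcal J}Q(J)<1$. Then*
$$R(S)\le-\tfrac12\log(1-w^2)+\sum_{J\notin\mathcal J}H(J).$$

*(b) For $0<\beta\le1$ and $\beta'=\beta/(1+2\beta+2\beta^2)$,*
$$R(S)\ge\sum_J\Phi_{\beta'}(\nu_J)-\beta^2/2-O(\beta^3),$$
*with an absolute implied constant.*

*(c) If an atomic measure $\nu$ has two atoms at distance $d$, with masses at least $u>0$ and $z>0$, then for $\beta>0$,*
$$\Phi_\beta(\nu)\ge z\big(\min\{\beta d^2,\log(u/z)\}-1\big).$$

*Proof* (a) In segment $J$, couple $Y+Z$ with $Y'+Z'$ as follows. The level $Y$ has law $\nu_J/|J|$. The level $Y'$ is an independent copy of $Y$ if $J\in\mathcal J$, and equals $Y$ otherwise. Independently, $Z$ and $Z'$ are jointly Gaussian with standard marginals and correlation $w$.

The total cost is $w+(1-w)=D$. By data processing, the mutual information in each segment is at most that of $(Y,Y')$ plus that of $(Z,Z')$. The latter is $-\frac12\log(1-w^2)$.

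(b) Let $\nu=\nu_J/|J|$, and let $f$ be its potential for the parameter $\beta'$. Put $\rho=(e^f\nu)*N(0,1+\beta)$. We apply (2) to $\mu_J$ with the function $\log(d\rho/d\mu_J)$.

Let $\ell$ be the density of $N(0,1+\beta)$ with respect to $N(0,1)$. Then $(d\rho/d\mu_J)(x)=\mathbb E[e^{f(Y)}\ell(Z)\mid Y+Z=x]$. Jensen's inequality gives
$$2\int\log\frac{d\rho}{d\mu_J}\,d\mu_J\ge2\int f\,d\nu+2\,\mathbb E\log\ell(Z)=\Phi_{\beta'}(\nu)+\frac\beta{1+\beta}-\log(1+\beta).$$
A Gaussian integral and (3) give $\iint e^{-\beta c}\,d\rho\,d\rho=(1+2\beta+2\beta^2)^{-1/2}$. Expanding the logarithms, we obtain
$$\Phi_\beta(\mu_J)\ge\Phi_{\beta'}(\nu)+\beta-\beta^2/2-O(\beta^3).$$
Multiply by $|J|$, sum over $J$, and use (4).

(c) By Lemma 1(b) and $\Phi_\beta\ge0$, we may assume that $\nu$ consists of the two atoms, with masses exactly $u$ and $z$. Let $\lambda=\min\{\beta d^2,\log(u/z)\}$. Apply (2) to $\nu/(u+z)$, with $f=0$ on the first atom and $f=\lambda/2$ on the second. Since
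$$u^2+2uz\,e^{(\lambda-\beta d^2)/2}+z^2e^\lambda\le(u+z)^2+uz,$$
we get $\Phi_\beta(\nu)\ge z\lambda-(u+z)\log\big(1+uz/(u+z)^2\big)\ge z\lambda-z$. □

### 4.2 Weak signals

**Theorem 4** *Suppose that the noise is standard Gaussian and that all means lie in an interval of length $a\le1$. Then, uniformly in $S$,*
$$R(S)=\big(1+O(a^2)\big)\,Q(S)^2/2 .$$

*Proof* We have $Q(S)\le a^2/4$, and we may assume that $Q(S)>0$. Lemma 4(a), with $\mathcal J$ the set of all segments, gives the upper bound.

For the lower bound, use (2) with $f=0$, together with $-\log x\ge1-x$ and $1-e^{-x}\ge x-x^2/2$. This gives $\Phi_{\beta'}(\nu_J)\ge\beta'(1-\beta'a^2/4)\,Q(J)$. Now apply Lemma 4(b) with $\beta=Q(S)$. □

### 4.3 A staircase that attains the bounds

Fix $K\ge2$. Let $\varepsilon>0$ be small and put $L=\log(1/\varepsilon)$. Here $o(1)$ refers to $\varepsilon\to0$ with $K$ fixed, and it is uniform in the segmentation.

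It is convenient to index the pieces by size rather than by time. For $1\le i\le K$, piece $B_i$ has length $b_i=\varepsilon^i$. Piece $B_0$ has the remaining length $b_0\ge1/2$. In time, the even indices come first in increasing order, followed by the odd indices in decreasing order:
$$B_0,\ B_2,\ B_4,\ \dots,\ B_5,\ B_3,\ B_1 .$$
Put $\Delta_i=(4L/(3b_i))^{1/4}$ for $i\ge1$, and $G=\varepsilon^{-K}$. The mean $y_i$ on $B_i$ is given by
$$y_0=0,\qquad y_1=G,\qquad y_i=y_{i-2}+(-1)^i\Delta_i\quad(i\ge2).$$

For small $\varepsilon$ the signal is increasing. Means whose indices have opposite parity differ by at least $G/2$, and $|y_i-y_j|\ge\Delta_i$ whenever $j<i$. Table 1 is the case $K=2$.

**Lemma 5** *Let $x,x'\in[0,1]$.*

*(a) Let $1\le i\le K$. Suppose that one segment contains a fraction $x$ of $B_i$ and at least a fifth of some $B_j$ with $j\le i-2$. Suppose that another contains a fraction $x'$ of $B_i$ and at least a fifth of $B_{i-1}$. A condition is dropped if its fraction is zero. Then*
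$$R(S)\ge\big(x'+\tfrac23x^2-o(1)\big)\,b_iL .$$

*(b) Let $2\le i\le K$. Suppose that all segments are pure, with at most two exceptions. One consists of part of $B_{i-2}$ and a fraction $x$ of $B_i$. The other consists of part of $B_{i-1}$, a fraction $x'$ of $B_i$, and parts of $B_{i+1},\dots,B_K$. Then*
$$R(S)\le\big(x'+\tfrac23x^2+o(1)\big)\,b_iL .$$

*Proof* (a) Let $t=\max\{4x/3,\,1/L\}$ and $\beta=tL/\Delta_i^2$. Then $\beta^2/2=\frac38t^2b_iL$, $\beta^3=o(b_iL)$ and $\beta'=(1-o(1))\beta$. We apply Lemma 4(c), with parameter $\beta'$, to the two segments.

In the first, $\beta'd^2\ge(1-o(1))tL$ and $\log(u/z)\ge2L-\log10$. Since $t\le4/3$, this segment contributes at least $(xt-o(1))b_iL$.

In the second, $\beta'd^2\ge G^2/(8\Delta_i^2)\ge L$ and $\log(u/z)\ge L-\log10$. It contributes at least $(x'-o(1))b_iL$.

Lemma 4(b) now gives $R(S)\ge(x'+xt-\frac38t^2-o(1))b_iL$, and $xt-\frac38t^2=\frac23x^2-o(1)$.

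(b) Apply Lemma 4(a) with $\mathcal J$ consisting of the first exceptional segment. Then $w\le xb_i\Delta_i^2=o(1)$, so
$$-\tfrac12\log(1-w^2)\le\big(\tfrac23x^2+o(1)\big)b_iL .$$
The second exceptional segment $J$ has length at most $2b_{i-1}$. In $H(J)$, the term of $B_{i-1}$, with mass $z$, is at most $|J|-z\le2b_i$. The term of $B_i$ is at most $x'b_iL+O(b_i)$. The remaining terms are $O(\varepsilon b_iL)$. Pure segments have $H=0$. □

**Theorem 5** *For every $K\ge2$ and all sufficiently small $\varepsilon$, the staircase with standard Gaussian noise has the following properties.*

*(a) For every $1\le k<K$, every optimal $k$-segmentation has exactly one phantom.*

*(b) Every greedy sequence makes $K-1$ phantoms and needs exactly $2K-1$ steps to find all change points.*

*(c) There is $\eta>0$ such that the following holds almost surely for large $n$. For each $1\le k<K$, the output of EXHAUSTIVE has a split at distance at least $\eta n$ from every change point. For each $k\le2K-2$, the p value of GREEDY is at most $e^{-\eta n}$.*

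*Proof* We use the identity
$$1-x+\tfrac23x^2=\tfrac58+\tfrac23\big(x-\tfrac34\big)^2.\tag{7}$$

(a) Let $i=k+1$. Cut between $B_{j-2}$ and $B_j$ for $2\le j\le i-1$. Put the last split inside $B_i$, leaving three quarters of it on the side of $B_{i-2}$. By Lemma 5(b), this segmentation has $R\le(\frac58+o(1))b_iL$.

A $k$-segmentation without phantoms has at most $i$ segments, each a union of whole pieces. Two of $B_0,\dots,B_i$ therefore share a segment, say $B_j$ and $B_l$ with $j<l\le i$. Apply Lemma 5(a) with index $l$, taking $x=1$ if $j\le l-2$ and $x'=1$ if $j=l-1$. This gives
$$R\ge(\tfrac23-o(1))b_lL\ge(\tfrac23-o(1))b_iL .$$
Since $5/8<2/3$, every optimal segmentation has a phantom. By Theorem 2 it has exactly one.

(b) We show that a greedy sequence proceeds in rounds $i=2,\dots,K$ of two steps each. The invariant before round $i$ is that all segments are pure except one. That segment consists of all of $B_i,\dots,B_K$, at least a fifth of $B_{i-2}$, and at least a fifth of $B_{i-1}$. The invariant holds for $i=2$. At least two change points are missing before each of the steps below, so Lemma 3 applies to the new split.

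*First step.* By Lemma 3, the new split lies in the closed interval covered by $B_i,\dots,B_K$. Let $x$ be the fraction of $B_i$ that it leaves on the side of $B_{i-2}$. Lemma 5(a) gives
$$R\ge\big(1-x+\tfrac23x^2-o(1)\big)b_iL .$$
By Lemma 5(b), the choice $x=3/4$ gives $R\le(\frac58+o(1))b_iL$. Hence $x=3/4+o(1)$ by (7), and the split is a phantom in $B_i$.

*Second step.* Let $J$ be the new segment that consists of parts of $B_{i-2}$ and $B_i$. By Lemma 5(b), cutting $J$ at its change point gives $R\le(\frac14+o(1))b_iL$. By Lemma 5(a), any split that leaves $J$ intact gives $R\ge(\frac38-o(1))b_iL$. So the new split lies inside $J$, and by Lemma 3(b) it is the change point.

The only impure segment now consists of $B_{i+1},\dots,B_K$, the same part of $B_{i-1}$ as before, and a fraction $1/4+o(1)$ of $B_i$. This is the invariant for $i+1$. After round $K$ there are $2K-2$ splits, of which $K-1$ are phantoms. The change point between $B_{K-1}$ and $B_K$ is still missing, and the next step adds it.

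(c) The optimal $k$-segmentations form a compact set, and so do the greedy sequences of a given length. By (a), the largest distance from a split to the set of change points is bounded away from zero on the former. By (b), $R$ is bounded away from zero on the greedy sequences of length at most $2K-2$. The claim follows from Theorem 1. □

The comparison with the $k$ individually best splits does not change part (c). By Theorem 1, those splits accumulate at optimal single splits. These lie inside $B_2$ by the first step of round 2, so their exponent also stays positive.

Theorems 3 and 5 determine the worst-case ratio between the numbers of splits used by GREEDY and EXHAUSTIVE. In the limit, at levels $e^{-\delta n}$ with small $\delta$, it is exactly $2-1/K$. At a fixed level $\alpha$, Theorem 5(c) still forces at least $2K-1$ greedy steps. We do not claim the upper bound at a fixed level.

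## 5 Related work

The objective, the test statistic and the greedy algorithm are those of Lijffijt et al. (2014). Their approximation guarantee is expressed through a measure of interaction between constraints, which they do not evaluate for segmentation. Theorem 3 needs no assumption on this interaction.

Their Theorem 6 relies on a normal approximation and on segments of equal variance. If the variance hypothesis refers to the noise, as in their examples, then Theorem 5 shows that the equivalence with least squares fails when there are too few splits. If it refers to all candidate segmentations, it excludes changes in the mean under constant noise. When a change point is missed, the observed statistic lies in the large deviation range, where a central limit theorem does not rank the tail probabilities. The two methods do agree in the limit for $k=K$, and to leading order for weak signals in Gaussian noise (Theorems 2 and 4).

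Hore and Ramdas (2026) maximize within-segment permutation *p* values for general scores and obtain finite-sample lower confidence bounds on $K$. Their target is the number of change points, whereas ours is the location of the maximizer when that number is too small.

That least squares finds true change points even when too few are fitted goes back to Chong (1995) and Bai (1997). The analogous boundary point property of decision tree splits was studied by Fayyad and Irani (1992) and Elomaa and Rousu (1999). Concavity arguments of the kind used in Lemma 3 are standard in these areas. Baranowski et al. (2019) point out that greedy splitting can pick false locations in piecewise linear signals. In our examples the signal is piecewise constant, and the effect comes from the objective. We are not aware of earlier versions of the one-phantom bound or of the sharp count $2K-1$. The connectedness step in Theorem 2 is the one-dimensional Borsuk–Ulam argument.

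Permutation tests based on serial correlation go back to Wald and Wolfowitz (1943), and Hallin et al. (1992) discuss how poor their normal approximations can be. The counting in Theorem 1 is the method of Markov types (Whittle 1955; Csiszár et al. 1987). Entropic transport is also known to govern large deviations of linear permutation statistics (Trashorras 2008; Mukherjee 2016; Duan et al. 2026). Theorem 1 adapts these ideas to a serial statistic with constrained permutations and unbounded data. The concavity of $\Phi_\beta$, on which our structural results depend, is due to Feydy et al. (2019).

## 6 Conclusions

For long piecewise i.i.d. series, maximizing the permutation *p* value is in general a different method from least squares. Its exponent is the maximum, over one parameter, of a sum of concave entropies. That parameter can hold one split away from every change point, but it cannot hold two. The greedy algorithm can suffer from this effect once in every interior piece, which gives the sharp bound of $2K-1$ splits.

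Our results concern exact *p* values on the exponential scale, and the staircase uses widely separated lengths and jump sizes. It remains open how common phantoms are for moderate signals, and how many steps the greedy algorithm may need at a fixed significance level.
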